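\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Global Optimality for Constrained Exploration:\\ A Short Proof via Stopped Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained exploration seeks the policy whose occupancy measure has the largest entropy among those satisfying a convex constraint. Wolf, Fatkhullin and He \cite{WFH} proved that the last iterate of their Policy Gradient Penalty (PGP) method solves this problem to accuracy $\eps$ with $\widetilde{\OO}(\eps^{-6})$ rollouts. Their proof combines a bias and variance analysis, imported smoothness lemmas, and an adaptation of a convergence proof for hidden convex optimization. We give a short proof from first principles. Stopping the trajectory at a geometric time turns both estimators of PGP into instances of one empirical mean, whose sampling and truncation errors are bounded by a single inequality. The optimality condition of the projection, tested at two points, then shows that a short step ends near the optimal value and a long step makes progress. The algorithm, the step size and the assumptions are unchanged. The argument also removes the logarithmic factor from the number of rollouts.
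\end{abstract}

\section{Introduction}
An agent with no reward signal can still learn to cover its environment, by maximizing the entropy of its state-action visitation frequencies \cite{Hazan}. Safety and imitation requirements add a convex constraint on these frequencies. The resulting problem is convex in the occupancy measure, but not in the policy parameters that the learner controls.

The PGP method \cite{WFH} applies projected stochastic gradient descent to a quadratic penalty formulation. Its main theorem \cite[Thm.~5.4]{WFH} bounds the penalized gap of the last iterate. Under strong duality this bounds both the entropy gap and the constraint violation \cite[Cor.~5.6]{WFH}. A proof has to deal with non-convexity, with truncated trajectories, and with a pseudo-reward that is estimated from the very batch on which it is used.

\paragraph{Contributions.} We reprove both results, using no outside result beyond elementary calculus, convexity and probability.
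\begin{enumerate}[label=(\bfseries C\arabic*)]
\item All the reinforcement learning content fits in \emph{one lemma} about a stopped trajectory (Lemma~\ref{lem:main}). It needs no truncated objective and no separate bias and variance bounds for the gradient estimator.
\item Convergence follows from \emph{one inequality tested at two points}. There is no contraction parameter to tune against the noise.
\item The iteration count loses its logarithm, giving $\OO(\eps^{-6})$ rollouts. No constant depends on the radius $\eps_\lambda$ of local hidden convexity.
\end{enumerate}
The complete proof is Appendix~\ref{app:proofs}.

\section{Related Work}
\paragraph{Constrained Exploration.}
The closest work is \cite{WFH}, to which the algorithm and the results are due. Appendix~\ref{app:comparison} lists which of its steps we remove and which we keep. Ying et al.\ \cite{Ying} obtain averaged guarantees for a primal-dual method. Lu et al.\ \cite{Lu} obtain last-iterate guarantees for linear objectives and constraints with an augmented Lagrangian method.

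\paragraph{Convex Reinforcement Learning.}
Pulling back a segment of occupancy measures to the parameter space is an idea of Zhang et al.\ \cite{Zhang20}, developed for general stochastic problems in \cite{FHH}. Pseudo-rewards, local invertibility and the smoothness estimate for softmax policies appear in \cite{Zhang21}. Geometric horizons are a classical sampling device, used for instance in \cite{KZhang,Barakat}. Here they occur only in the analysis.

\paragraph{Gradient Domination.}
Bounding the gap after a projected step by the length of that step is Xiao's weak gradient-mapping domination \cite[Thm.~4, Lem.~5]{Xiao}, which builds on \cite{Nesterov,Agarwal} and assumes exact gradients. Our convergence argument is a version of his that tolerates biased gradients. Projected stochastic methods under related hypotheses are studied in \cite{Masiha,Chen}. Fatkhullin, He and Hu show that hidden convexity with a global inverse implies gradient domination, but they set this route aside for projected stochastic methods \cite[Prop.~2, Sec.~3.2]{FHH}. For the batch sizes of PGP it works directly, and a local inverse suffices.

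\section{Preliminaries}
\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $[x]_+=\max\{x,0\}$, and $\delta_x$ for the coordinate vector indexed by $x$. The symbol $\OO(\cdot)$ hides constants that depend on neither $\eps$ nor the penalty parameter $\beta$, and $\widetilde{\OO}(\cdot)$ also hides logarithms.

\paragraph{Markov Decision Process and Policies.}
Fix a Markov decision process with finite state and action sets $\mathcal S,\mathcal A$, an initial distribution, and a discount factor $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$. Policies have the softmax form $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$, where $\theta$ ranges over a closed convex set $\Theta\subset\mathbb R^p$.

\paragraph{Occupancy Measure.}
A stationary policy $\pi$ has the occupancy measure
\[
\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,\,a_t=a).
\]
These probability vectors form a polytope $\Lambda\subset\mathbb R^d$. Let $\mathcal D_\Lambda>0$ bound its diameter, and write $\lambda(\theta)=\lambda^{\pi_\theta}$.

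\section{Problem Formulation}
Let $\HH$ be the entropy, or any other concave function on $\Lambda$, and let $\Reg$ be convex. The problem is
\begin{equation}
\max_{\theta\in\Theta}\;F_1(\theta)\coloneqq\HH(\lambda(\theta))
\quad\text{s.t.}\quad F_2(\theta)\coloneqq\Reg(\lambda(\theta))\le0.
\tag{CME}\label{eq:CME}
\end{equation}
We suppose that some stationary policy is feasible. The benchmark is $F^*=\HH(\lambda^*)$, where $\lambda^*$ maximizes $\HH$ over $\{u\in\Lambda:\Reg(u)\le0\}$.

\section{Policy Gradient Penalty Method}
For $\beta>0$, PGP minimizes
\begin{equation}
P(\theta)=f(\lambda(\theta)),\qquad f=-\HH+\beta[\Reg]_+^2 .
\tag{PEN}\label{eq:PEN}
\end{equation}
The function $f$ is convex on $\Lambda$ because $[\,\cdot\,]_+^2$ is convex and non-decreasing. Also $f(\lambda^*)=-F^*$, because $\lambda^*$ is feasible.

Start from $\theta^{(0)}\in\Theta$. At $\theta=\theta^{(k)}$, the method draws $B$ fresh independent trajectories $\tau_b=(s^b_t,a^b_t)_{t<H}$ from $\pi_\theta$ and computes
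\begin{equation}
\begin{aligned}
\hat\lambda&=\frac{1-\gamma}{B}\sum_{b=1}^B\sum_{t<H}\gamma^t\delta_{s^b_t,a^b_t},
\qquad \hat r=\nabla f(\hat\lambda),\\
g&=\frac{1-\gamma}{B}\sum_{b=1}^B\sum_{t<H}\gamma^t\,\hat r(s^b_t,a^b_t)\sum_{t'\le t}\nabla\log\pi_\theta(a^b_{t'}|s^b_{t'}),\\
\theta^{(k+1)}&=\operatorname{proj}_\Theta(\theta-\eta g).
\end{aligned}
\tag{PGP}\label{eq:PGP}
\end{equation}
This is Algorithm~1 of \cite{WFH} for finite spaces. We have only exchanged the two time sums and added the two pseudo-rewards, using that the estimator is linear in the reward.

\subsection{Theoretical Analysis}
The hypotheses are Assumptions 5.1--5.3 of \cite{WFH}.

\begin{assumption}[Softmax Parametrization]\label{ass:psi}
Each $\psi(s,a;\cdot)$ is $C^2$, with $\|\nabla\psi\|\le\ell_\psi$ and $\|\nabla^2\psi\|\le L_\psi$ on $\Theta$.
\end{assumption}

\begin{assumption}[Occupancy-Measure Parametrization]\label{ass:om}
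There are $\mu_\lambda,\eps_\lambda>0$ with the following property. Every $\theta\in\Theta$ has a neighborhood in $\Theta$ that $\lambda(\cdot)$ maps bijectively onto a set $\mathcal V_\theta$, the inverse is $\mu_\lambda$-Lipschitz, and $(1-\alpha)\lambda(\theta)+\alpha\lambda^*\in\mathcal V_\theta$ for $0<\alpha\le\eps_\lambda$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For $G\in\{\HH,\Reg\}$, $j\in\{1,2\}$ and all $u,v\in K$,
\[
\|\nabla G(u)\|_\infty\le\ell_G,\qquad
\|\nabla G(v)-\nabla G(u)\|_\infty\le L_{G,j}\|v-u\|_j .
\]
\end{assumption}

All constants are positive. Here $K$ is a convex set containing $\Lambda$ and every possible $\hat\lambda$, such as $\{u\ge0:\|u\|_1\le1\}$. In \cite{WFH} the bounds are stated on $\Lambda$ but are applied at $\hat\lambda$, which has mass $1-\gamma^H$, so this reading is needed there too. Closedness and convexity of $\Theta$ are likewise implicit there. The entropy satisfies Assumption~\ref{ass:smooth} only after smoothing, which we treat in Remark~\ref{rem:entropy}.

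With $\bar R=\max_\Lambda|\Reg|$, define
\begin{gather*}
\ell=\ell_\HH+2\beta\bar R\,\ell_\Reg,\qquad
L_j=L_{\HH,j}+2\beta\bigl(\bar R\,L_{\Reg,j}+d^{(j-1)/2}\ell_\Reg^2\bigr),\\
\kappa=\frac{2\ell_\psi}{1-\gamma},\qquad
\rho=(1+\gamma)\kappa^2+\frac{2(L_\psi+\ell_\psi^2)}{1-\gamma},\\
L=\kappa^2L_1+\rho\ell,\qquad M=\kappa(L_2+\sqrt2\,\ell),\qquad D=\mu_\lambda\mathcal D_\Lambda .
\end{gather*}
The constant $L$ is exactly $L_{P,\theta}$ of \cite{WFH}, and $\ell,L,M$ are all $\OO(1+\beta)$. Write $\Delta_k=\E[P(\theta^{(k)})]+F^*$ for the penalized gap, which may be negative.

\begin{theorem}[Last Iterate for \eqref{eq:PEN}]\label{thm:main}
Let Assumptions \ref{ass:psi}--\ref{ass:smooth} hold, let $\eps>0$, and run \eqref{eq:PGP} with $\eta=1/L$. Then $\Delta_N\le\eps$ whenever
\[
\frac1B+\gamma^H\le\Bigl(\frac{\eps}{9DM}\Bigr)^2
\qquad\text{and}\qquad
N\ge\frac{21LD^2+2\ell}{\eps}\,\min\Bigl\{1,\log\frac{\Delta_0}{\eps}\Bigr\}.
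\]
If $\Delta_0\le\eps$, no condition on $N$ is needed.
\end{theorem}

\begin{proof}
\textbf{(Sketch)} Lemma~\ref{lem:main} shows that $P$ is $L$-smooth and that $g$ has root mean square error at most $\eps/(9D)$. Testing the projection against the old iterate shows that $P$ decreases unless the step is short. Testing it in the direction of $\lambda^*$ bounds the new gap by the step length. The full proof is in Appendix~\ref{app:thm}.
\end{proof}

It therefore suffices to take
\[
B=\OO\Bigl(\frac{1+\beta^2}{\eps^2}\Bigr),\qquad
H=\OO\Bigl(\log\frac{1+\beta}{\eps}\Bigr),\qquad
N=\OO\Bigl(\frac{1+\beta}{\eps}\min\Bigl\{1,\log\frac{\Delta_0}{\eps}\Bigr\}\Bigr).
\]
The second term in the minimum gives \cite[Thm.~5.4]{WFH}, and the first removes its logarithm.

\subsection{Sample Complexity Analysis}
Returning to \eqref{eq:CME} takes one more hypothesis, as in \cite{WFH}.

\begin{assumption}[Strong Duality]\label{ass:dual}
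There is $\nu\ge0$ with $\inf_{\theta\in\Theta}\bigl(-F_1(\theta)+\nu F_2(\theta)\bigr)=-F^*$.
\end{assumption}

\begin{corollary}\label{cor:main}
Let Assumptions \ref{ass:psi}--\ref{ass:smooth} and \ref{ass:dual} hold, let $\eps\in(0,1]$, and set $\beta=2(\nu+1)^2/\eps$. With the parameters of Theorem~\ref{thm:main},
\[
\bigl|\E F_1(\theta^{(N)})-F^*\bigr|\le\eps
\qquad\text{and}\qquad
\E\,[F_2(\theta^{(N)})]_+\le\eps .
\]
Here $\eta=\OO(\eps)$, and one can take $B=\OO(\eps^{-4})$ and $N=\OO(\eps^{-2})$. This amounts to $\OO(\eps^{-6})$ rollouts of length $\OO(\log(2/\eps))$.
\end{corollary}

\begin{proof}
\textbf{(Sketch)} Violating the constraint gains entropy at most linearly, while the penalty grows quadratically. The full proof is in Appendix~\ref{app:cor}.
\end{proof}

\section{Concluding Remarks \& Future Work}
The convergence argument uses nothing about the gradient estimator except its mean square error. Any estimator of the same accuracy can be substituted, whether or not it is biased. We have not improved the exponent $6$, and we leave open whether PGP admits a better one.

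\begin{thebibliography}{99}\small
\bibitem{Agarwal} A.~Agarwal, S.~Kakade, J.~Lee, G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{Barakat} A.~Barakat, I.~Fatkhullin, N.~He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. \emph{ICML}, 2023. arXiv:2306.01854.
\bibitem{Chen} X.~Chen, Y.~Hu, M.~Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. Preprint, 2024.
\bibitem{FHH} I.~Fatkhullin, N.~He, Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{Hazan} E.~Hazan, S.~Kakade, K.~Singh, A.~Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.
\bibitem{Lu} M.~Lu, M.~Q.~Lin, M.~Chen, S.~Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
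\bibitem{Masiha} S.~Masiha, S.~Salehkaleybar, N.~He, N.~Kiyavash, P.~Thiran. Complexity of minimizing projected-gradient-dominated functions with stochastic first-order oracles. Preprint, 2024.
\bibitem{Nesterov} Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math.\ Program.}, 2013.
\bibitem{WFH} F.~Wolf, I.~Fatkhullin, N.~He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.
\bibitem{Xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 2022. arXiv:2201.07443.
\bibitem{Ying} D.~Ying, M.~A.~Guo, H.~Lee, Y.~Ding, J.~Lavaei, Z.-J.~M.~Shen. Policy-based primal-dual methods for concave CMDP with variance reduction. arXiv:2205.10715.
\bibitem{Zhang20} J.~Zhang, A.~Koppel, A.~S.~Bedi, C.~Szepesv\'ari, M.~Wang. Variational policy gradient method for reinforcement learning with general utilities. \emph{NeurIPS}, 2020. arXiv:2007.02151.
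\bibitem{Zhang21} J.~Zhang, C.~Ni, Z.~Yu, C.~Szepesv\'ari, M.~Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. \emph{NeurIPS}, 2021. arXiv:2102.08607.
\bibitem{KZhang} K.~Zhang, A.~Koppel, H.~Zhu, T.~Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. \emph{SIAM J.\ Control Optim.}, 2020.
\end{thebibliography}

\appendix

\section{Detailed Comparison to Wolf, Fatkhullin and He}\label{app:comparison}
\paragraph{Estimator.}
The proof in \cite[Lem.~B.2, Cor.~B.5]{WFH} introduces a truncated occupancy measure and the gradient of a truncated objective. It bounds the truncation error, the plug-in bias and the variance in turn. These are later added back together. We replace the three estimates by the inequality \eqref{eq:mean}, applied to two functions. The stopped trajectory also supplies the smoothness bounds that \cite[Lem.~B.1]{WFH} imports from \cite{Zhang21,Barakat}.

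\paragraph{Convergence.}
The proof in \cite[Thm.~D.3]{WFH} inserts the error bound into the proof of Theorem~7 of \cite{FHH}. It unrolls a contraction whose rate must be balanced against two error terms and kept below $\eps_\lambda$. We use hidden convexity only infinitesimally, and at the new iterate. This removes the imported theorem, the balancing and the dependence on $\eps_\lambda$.

\paragraph{Shared Steps.}
Three elementary steps are taken from \cite{WFH} and proved again below. They are the product rule \eqref{eq:reward}, the pathwise bound that allows the batch to be reused, and the quadratic inequality behind Corollary~\ref{cor:main}.

\section{Technical Lemma and Proofs}\label{app:proofs}

\subsection{Smoothness \& Accuracy of the Gradient Estimator}

\begin{lemma}\label{lem:main}
Under Assumptions \ref{ass:psi} and \ref{ass:smooth}, $\nabla P$ is $L$-Lipschitz on $\Theta$, and at every $\theta\in\Theta$,
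\[
\E\|g-\nabla P(\theta)\|^2\le M^2\xi^2,\qquad\text{where }\ \xi=(1/B+\gamma^H)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Pseudo-rewards.}
Let $q=[\Reg]_+$, so that $\nabla f=-\nabla\HH+2\beta q\nabla\Reg$. For $u\in\Lambda$ and $v\in K$ we have $0\le q(u)\le\bar R$, $|q(v)-q(u)|\le\ell_\Reg\|v-u\|_1$, and
\[
q(v)\nabla\Reg(v)-q(u)\nabla\Reg(u)=q(u)\bigl(\nabla\Reg(v)-\nabla\Reg(u)\bigr)+\bigl(q(v)-q(u)\bigr)\nabla\Reg(v).
\]
Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, this gives
\begin{equation}
\|\nabla f(u)\|_\infty\le\ell,\qquad
\|\nabla f(v)-\nabla f(u)\|_\infty\le L_j\|v-u\|_j\quad(j=1,2).
\tag{Rew}\label{eq:reward}
\end{equation}

\textbf{The Stopped Trajectory.}
Run $\pi_\theta$ and keep the first $n$ state-action pairs, where $n\ge1$ is independent of the run and $\mathbb P(n=i)=w_i\coloneqq(1-\gamma)\gamma^{i-1}$. Thus
\[
\E n=\frac1{1-\gamma},\qquad \E n^2=\frac{1+\gamma}{(1-\gamma)^2},\qquad \mathbb P(n>H)=\gamma^H .
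\]
Let $p_\theta$ be the law of this finite path and $\E_\theta$ its expectation. Let $X$ be its last pair and $Z=\sum_{t<n}\nabla\log\pi_\theta(a_t|s_t)$ its score. By definition $X$ has law $\lambda(\theta)$. Only the policy factors of $p_\theta$ depend on $\theta$, so
\[
\nabla p_\theta=p_\theta Z,\qquad \nabla^2p_\theta=p_\theta\,(ZZ^\top+\nabla Z).
\]
For the softmax, $\nabla\log\pi=\nabla\psi-\E_\pi\nabla\psi$ and $\nabla^2\log\pi=\nabla^2\psi-\E_\pi\nabla^2\psi-\operatorname{Cov}_\pi(\nabla\psi)$, with moments taken over the action. Hence $\|Z\|\le2\ell_\psi n$ and $\|\nabla Z\|\le2(L_\psi+\ell_\psi^2)n$.

For a fixed $r\in\mathbb R^d$, put $V_r(\theta)=\langle r,\lambda(\theta)\rangle=\E_\theta\,r(X)$. This sum over paths may be differentiated twice term by term, because the paths of length $i$ contribute $\OO(i^2\gamma^i)\|r\|_\infty$ uniformly in $\theta$. The moments of $n$ give
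\begin{equation}
\nabla V_r=\E_\theta[r(X)Z],\qquad
\|\nabla V_r\|\le\kappa\|r\|_\infty,\qquad
\|\nabla^2V_r\|\le\rho\|r\|_\infty .
\tag{Val}\label{eq:value}
\end{equation}

\textbf{Smoothness.}
The middle bound in \eqref{eq:value}, taken over all $\|r\|_\infty\le1$, gives $\|\lambda(\theta')-\lambda(\theta)\|_1\le\kappa\|\theta'-\theta\|$. From now on let $r=\nabla f(\lambda(\theta))$ and $r'=\nabla f(\lambda(\theta'))$. The chain rule reads $\nabla P(\theta)=\nabla V_r(\theta)$, so \eqref{eq:reward} and \eqref{eq:value} yield
\[
\|\nabla P(\theta')-\nabla P(\theta)\|
\le\|\nabla V_{r'-r}(\theta')\|+\|\nabla V_r(\theta')-\nabla V_r(\theta)\|
\le(\kappa^2L_1+\rho\ell)\|\theta'-\theta\|.
\]

\textbf{Accuracy.}
Let $\tau|_i$ denote the first $i$ pairs of $\tau$. For a vector-valued function $W$ of finite paths, define
\[
\Eh W=\frac1B\sum_{b=1}^B\sum_{i=1}^Hw_i\,W(\tau_b|_i).
\]
Suppose $W$ does not depend on the batch. Then the $B$ inner sums are i.i.d.\ with mean $\E_\theta[W\mathbf 1_{n\le H}]$. Their second moment is at most $\E_\theta\|W\|^2$, by Cauchy--Schwarz and $\sum_iw_i\le1$. A second use of Cauchy--Schwarz gives
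\begin{equation}
\E\|\Eh W-\E_\theta W\|^2
\le\frac{\E_\theta\|W\|^2}{B}+\bigl\|\E_\theta[W\mathbf 1_{n>H}]\bigr\|^2
\le\xi^2\,\E_\theta\|W\|^2 .
\tag{Mean}\label{eq:mean}
\end{equation}
The estimators in \eqref{eq:PGP} are exactly $\hat\lambda=\Eh\,\delta_X$ and $g=\Eh[\hat r(X)Z]$. For every batch we have $\Eh\|Z\|\le2\ell_\psi\E n=\kappa$. Writing $\hat r=(\hat r-r)+r$ and using \eqref{eq:reward}, we obtain, again for every batch,
\[
\|g-\nabla P(\theta)\|\le\kappa L_2\,\bigl\|\Eh\,\delta_X-\E_\theta\delta_X\bigr\|+\bigl\|\Eh[r(X)Z]-\E_\theta[r(X)Z]\bigr\|.
\]
Apply \eqref{eq:mean} to both terms, with $\|\delta_X\|=1$ and $\E_\theta\|r(X)Z\|^2\le2\kappa^2\ell^2$. By Minkowski's inequality, the root mean square error is at most $(\kappa L_2+\sqrt2\,\kappa\ell)\,\xi=M\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
Fix $k$. Write $\theta=\theta^{(k)}$, $\theta^+=\theta^{(k+1)}$, $h=\theta^+-\theta$ and $e=g-\nabla P(\theta)$. Lemma~\ref{lem:main}, applied conditionally on $\theta$, gives $\E\|e\|^2\le\zeta^2$ with $\zeta=\eps/(9D)$. Since $\theta^+$ is the projection of $\theta-g/L$,
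\begin{equation}
\langle g+Lh,\;y-\theta^+\rangle\ge0\qquad\text{for all }y\in\Theta .
\tag{Proj}\label{eq:proj}
\end{equation}

\textbf{(1) Long steps make progress.}
Taking $y=\theta$ in \eqref{eq:proj} gives $\langle g,h\rangle\le-L\|h\|^2$. By smoothness,
\begin{equation}
P(\theta^+)-P(\theta)\le\langle g-e,h\rangle+\tfrac L2\|h\|^2\le-\tfrac L2\|h\|^2+\|e\|\,\|h\| .
\tag{Long}\label{eq:long}
\end{equation}

\textbf{(2) Short steps end near the optimal value.}
For small $\alpha>0$, Assumption~\ref{ass:om} at $\theta^+$ provides $y\in\Theta$ with $\lambda(y)=(1-\alpha)\lambda(\theta^+)+\alpha\lambda^*$ and $\|y-\theta^+\|\le\alpha D$. Convexity of $f$, smoothness and \eqref{eq:proj} give, in this order,
\begin{align*}
\alpha\bigl(P(\theta^+)+F^*\bigr)\le P(\theta^+)-P(y)
&\le\langle\nabla P(\theta^+),\,\theta^+-y\rangle+\tfrac L2\alpha^2D^2\\
&\le\langle\nabla P(\theta^+)-g-Lh,\,\theta^+-y\rangle+\tfrac L2\alpha^2D^2 .
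\end{align*}
Now $\|\nabla P(\theta^+)-g\|\le L\|h\|+\|e\|$. Dividing by $\alpha$ and letting $\alpha\to0$ yields
\begin{equation}
P(\theta^+)+F^*\le D\,\bigl(2L\|h\|+\|e\|\bigr).
\tag{Short}\label{eq:short}
\end{equation}

\textbf{(3) Counting steps.}
Let $m=L\,(\E\|h\|^2)^{1/2}$, which is finite since $L\|h\|\le\|g\|\le\kappa\ell+\|e\|$. Taking expectations in \eqref{eq:short} and \eqref{eq:long} and using Cauchy--Schwarz,
\[
\Delta_{k+1}\le D(2m+\zeta),\qquad
\Delta_k-\Delta_{k+1}\ge\frac{m(m-2\zeta)}{2L}.
\]
If $\Delta_{k+1}>\eps=9D\zeta$, the first inequality forces $m>4\zeta$. Then $\Delta_{k+1}\le\frac94Dm$ and $\Delta_k-\Delta_{k+1}\ge m^2/(4L)$. With $C=21LD^2\ge\frac{81}{4}LD^2$, we have shown
\[
\Delta_{k+1}>\eps\quad\Longrightarrow\quad\Delta_k\ge\Delta_{k+1}+\Delta_{k+1}^2/C .
\]
Suppose that $\Delta_N>\eps$. Going backwards, this implication applies to every $k<N$, so $\Delta_0\ge\dots\ge\Delta_N>\eps$. This settles the case $\Delta_0\le\eps$. Otherwise, let $u=\lambda(\theta^{(0)})$. Convexity gives $\Delta_0\le\langle\nabla f(u),u-\lambda^*\rangle\le2\ell$, and hence
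\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac1{C+\Delta_{k+1}}\ge\frac1{C+2\ell}\qquad(k<N).
\]
Summing over $k$ and using $1-1/x\le\log x$,
\[
\frac{N}{C+2\ell}<\frac1\eps-\frac1{\Delta_0}\le\frac1\eps\min\Bigl\{1,\log\frac{\Delta_0}\eps\Bigr\}.
\]
This contradicts the choice of $N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}
\begin{proof}
Let $v=\E\,[F_2(\theta^{(N)})]_+$. Then
\[
-\nu v\le F^*-\E F_1(\theta^{(N)})\le\eps-\beta v^2 .
\]
The left inequality follows from Assumption~\ref{ass:dual}, and the right one from $\Delta_N\le\eps$ and Jensen's inequality. Thus $v(\beta v-\nu)\le\eps$. If $v>\eps/(\nu+1)$, then $\beta v-\nu>\nu+1$ and this product would exceed $\eps$. So $v\le\eps/(\nu+1)$, and the display gives $|F^*-\E F_1(\theta^{(N)})|\le\eps$. The orders of $\eta,B,H,N$ follow because $\ell$, $L$ and $M$ are affine in $\beta$ with positive coefficients.
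\end{proof}

\begin{remark}[Smoothed Entropy]\label{rem:entropy}
For the Shannon entropy $\HH$, follow \cite{Hazan,WFH} and run the method on $\HH_\sigma(u)=-\sum_iu_i\log(u_i+\sigma)$, here with $\sigma=\eps/(2d)$. On $[0,1]$, the function $x\log(x+\sigma)$ has first derivative at most $1+\log(2/\sigma)$ in absolute value and second derivative in $[0,2/\sigma]$. So $\HH_\sigma$ is concave and satisfies Assumption~\ref{ass:smooth} on $\{u\ge0:\|u\|_1\le1\}$.

The proof of Theorem~\ref{thm:main} used that $\lambda^*$ is feasible, but never that it is optimal. It therefore applies to $\HH_\sigma$ with the same $\lambda^*$, benchmark $\HH_\sigma(\lambda^*)$ and accuracy $\eps/2$. Since
\[
0\le\HH(u)-\HH_\sigma(u)=\sum_{i:\,u_i>0}u_i\log(1+\sigma/u_i)\le d\sigma=\eps/2,
\]
we get $\Delta_N\le\eps$ for the true entropy, and the proof of Corollary~\ref{cor:main} gives the same two guarantees. With the other constants fixed, $\ell,L,M=\OO(d/\eps)$. The number of rollouts is then $\OO(d^3\eps^{-6})$, which recovers \cite[Cor.~C.4]{WFH}.
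\end{remark}

\end{document}
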